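# Nested Unions of Polyhedra: A Depth Hierarchy for Compact Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Taking the convex hull of a union of polyhedra is a standard way to build a compact formulation. We ask what is gained by nesting this step, alternating unions with intersections, and show that each additional level can give an exponential saving. For all fixed $h$, $c$ and $\rho$ we construct polytopes in $\mathbb R^n$ with a polynomial size description of depth $h$ in the original space. Every description of smaller depth, or of the same depth with the operations in the opposite order, has size $\exp(n^{\Omega(1)})$ if its operations take place in dimension at most $n^c$. This holds even for approximation within a factor $\rho$.

Some bound on the dimension is necessary, and we determine the exponent of the trade-off. A description of size $s$ with operations in dimension $w$ can be reduced to any depth $r\ge1$, with size $O(s)$ and operations in dimension $O(ws^{1/r})$. For every fixed $r$ the exponent $1/r$ is best possible.

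**Keywords:** Extended Formulations, Unions of Polyhedra, Disjunctive Programming, Depth Hierarchy

## 1 Introduction

Given a polyhedron built from simple pieces by taking intersections and convex hulls of unions, we ask how often the two operations must alternate if the description is to remain small.

We call such a description a *nested formulation*. It is a tree whose levels alternate between the two operations. Each leaf carries linear equations and at most one inequality. Between operations one may introduce variables, impose equations and project. The *size* is the number of leaves, the *depth* is the number of levels of operations, and the *width* is the largest dimension in which an operation is performed. The *type*, $\cup$ or $\cap$, is the operation at the root. Section 2 gives the formal definition.

The first few depths are familiar. An ordinary extended formulation has depth one and type $\cap$, and its width is its number of variables. Conforti and Wolsey [8] obtain convex hulls of mixed-integer sets from lot-sizing and network design by covering the vertices with a few polyhedra, giving an extended formulation for each, and applying the theorem of Balas [4]. This is depth two and type $\cup$. The hull relaxations of Balas [3] have depth three and type $\cap$. At any depth, polynomial size and width yield a compact extended formulation. It is therefore natural to ask whether the single union used in [8], or some fixed number of levels, already has the full power of the method.

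We show that it does not. Fix $h\ge1$, $\rho\ge1$ and $0<\varepsilon\le1/2$. For either type we construct polytopes $P\subseteq[0,1]^n$ containing the origin, together with a parameter $m\ge n^{1/\varepsilon}$ that is polynomial in $n$, with the following properties (Theorem 10).

- $P$ has a nested formulation of that type, of depth $h$ and size at most $2m^h$, in the original space and with coefficients $0,\pm1$.
- Let $P\subseteq K\subseteq\rho P$. Every nested formulation of $K$ of smaller depth, or of depth $h$ and the other type, has width greater than $m^{1-\varepsilon}$ or size $\exp(n^{\Omega(1)})$. Arbitrary real coefficients are allowed.

We also show that any nested formulation of size $s$ and width $w$ can be rewritten with any depth $r\ge1$ and either type, with size at most $4s$ and width $O(ws^{1/r})$ (Theorem 5). Thus width $O(m^{1+\varepsilon})$ does suffice to reverse the order of the operations above, and the exponent $1/r$ is optimal for every fixed $r$ (Proposition 11).

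The degree of the polynomial and the constant in $\Omega(1)$ depend on $h,\rho,\varepsilon$. The polytopes are rational and are constructed for this purpose. We do not claim that they are integral.

Our polytopes have compact extended formulations, so lower bounds on extension complexity, such as those of [11, 18], cannot separate the depths. The approach here is as follows. A nested formulation splits a slack matrix along its tree. We view the pieces as a probability distribution on points, inequalities and leaves. At a union node, the joint distribution of the inequality and the chosen child has rank at most $w+1$. Hence the child can anticipate a rare property of the inequality at most $w+1$ times better than a blind guess. At an intersection node the same holds for the point. We then construct a slack matrix of small rank for which saving a level requires a guess whose chance of success is roughly $1/m$.

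Nested disjunctions go back to Balas [3] and Jeroslow [14], and are used by Fiorini, Huynh and Weltge [10] to strengthen relaxations. Aprile and Faenza [1] turn deterministic communication protocols into nested unions and intersections, and the formulation in Section 3.2 follows their scheme. The link between protocols and formulations is due to Yannakakis [20] and to Faenza, Fiorini, Grappe and Tiwary [9]. In the characterization of [9] the number of rounds plays no role. The closest published lower bound that we know is that of Conforti, Di Summa and Faenza [7], who show by counting facets that a polynomial size formulation for the hull of two polytopes in $\mathbb R^n$ can need $\Omega(n)$ additional variables. Depth has also been studied with Minkowski sums in place of intersections; see Bakaev and Yehudayoff [2]. Our theorem is a polyhedral counterpart of the depth hierarchy for Boolean circuits [13]. Its proof uses a variant of pointer chasing [16, 17], the correlation polytope inequalities of [6, 11], and the density-restoring partitions of [12], which Mao, Yang and Zhang [15] have applied to pointer chasing.

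## 2 Nested formulations and slack matrices

A polyhedron $K$ is *linked* to a polyhedron $Q$ if
$$K=\{x:\ Ax+By=d\ \text{ for some } y\in Q\}$$
for some real $A,B,d$. Affine images and preimages are special cases, and a composition of links is a link. All polyhedra in a formulation are assumed nonempty.

A polyhedron linked to $\mathbb R_+$ has a nested formulation of depth 0, size 1 and width 1, of both types. These polyhedra are the affine subspaces and their half-spaces. Now let $K_1,\dots,K_j\subseteq\mathbb R^p$ have nested formulations of depth $h-1$.

- If these have type $\cap$, any polyhedron linked to $\overline{\mathrm{conv}}(K_1\cup\dots\cup K_j)$ has a nested formulation of depth $h$ and type $\cup$.
- If these have type $\cup$, any polyhedron linked to $K_1\cap\dots\cap K_j$ has a nested formulation of depth $h$ and type $\cap$.

The size is the sum of the $j$ sizes, and the width is the maximum of $p$ and the $j$ widths. A formulation is *in the original space* if all links other than those at the leaves are identities.

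By inserting nodes with one child at the root or at the leaves, we can regard a formulation of depth $h$ as one of depth $h+1$ of either type, with the same size and width. We call this *padding*.

For a nonempty polyhedron $K=\{x:Ax\ge b\}=\mathrm{conv}(V)+\mathrm{cone}(R)$ with $V,R$ finite, let
$$\widehat K=\{(x,\lambda):Ax\ge\lambda b,\ \lambda\ge0\}=\mathrm{cone}\big((V\times\{1\})\cup(R\times\{0\})\big).$$
In particular $\widehat{\mathbb R_+}=\mathbb R^2_+$. The following facts are standard, the first being a form of Balas' theorem.

**Lemma 1** *Let all polyhedra below be nonempty.*

1. *If $K=\overline{\mathrm{conv}}(\bigcup_iK_i)$, then $\widehat K=\sum_i\widehat K_i$.*
2. *If $K=\bigcap_iK_i$, then $\widehat K=\bigcap_i\widehat K_i$.*
3. *If $K$ is linked to $Q$ by $Ax+By=d$, then $\widehat K=\{(x,\lambda):Ax+By=\lambda d\text{ for some }(y,\lambda)\in\widehat Q\}$.*

**Proof:** If $K_i=\mathrm{conv}(V_i)+\mathrm{cone}(R_i)$, the closed convex hull of the union is $\mathrm{conv}(\bigcup V_i)+\mathrm{cone}(\bigcup R_i)$; see [4] or [8, Lemma 2]. So 1. follows from the description of $\widehat K$ by generators. The description by inequalities gives 2. For 3., apply the description by inequalities to $\{(x,y):y\in Q,\ Ax+By=d\}$. The description by generators shows that homogenization commutes with the projection onto $x$. □

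Given finite lists of points $x^i\in K$ and of inequalities $g_j(x)\le\gamma_j$ valid for $K$, their *slack matrix* has entry $\gamma_j-g_j(x^i)$ in row $i$ and column $j$.

**Lemma 2** *Let $K$ have a nested formulation of depth $h\ge1$, size $s$ and width $w$, and let $M$ be a slack matrix for $K$. Replace each leaf of the tree by two leaves with the same parent. Then there are nonnegative matrices $M_v$, one for each node $v$, such that:*

1. *The root carries $M$, and the matrix of an inner node is the sum of the matrices of its children.*
2. *The matrix of a leaf has rank at most one.*
3. *At a union node, the rows of all the children's matrices together span a space of dimension at most $w+1$. At an intersection node the same holds for the columns.*

**Proof:** Replace every polyhedron by its cone, as in Lemma 1, and descend from the root. At the current cone $C$ we maintain vectors $\xi_i\in C$ and $\varphi_j\in C^*$, where $C^*$ is the dual cone, such that the current matrix is $(\langle\xi_i,\varphi_j\rangle)$. Initially $C=\widehat K$, $\xi_i=(x^i,1)$ and $\varphi_j=(-g_j,\gamma_j)$.

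Consider a link $C=\{\xi:G\xi+H\xi'=0\text{ for some }\xi'\in C'\}$. Choose $\xi'_i\in C'$ with $G\xi_i+H\xi'_i=0$. By Farkas' lemma there are vectors $\pi_j$ with $\varphi_j=G^T\pi_j$ and $\varphi'_j:=-H^T\pi_j\in(C')^*$. Then $\langle\xi'_i,\varphi'_j\rangle=\langle\xi_i,\varphi_j\rangle$, so we can pass to $C'$ without changing the matrix.

At a union node, $C=\sum_uC_u$ lies in a space of dimension at most $w+1$. Write $\xi_i=\sum_u\xi_i^u$ with $\xi^u_i\in C_u$. As $\varphi_j\in C_u^*$, we may pass the vectors $\xi^u_i,\varphi_j$ to the child $u$. Every row of every $M_u$ has the form $(\langle\xi,\varphi_j\rangle)_j$ for some $\xi$, which gives 3. At an intersection node $C^*=\sum_uC_u^*$, because the cones are polyhedral, and we split the $\varphi_j$ instead.

At an original leaf the cone is $\mathbb R^2_+$, so the matrix has rank at most two. Suppose its parent is a union node. Its rows generate a pointed cone of dimension at most two, so each row is a nonnegative combination of two fixed rows. This splits the matrix into two nonnegative matrices of rank at most one, and 3. is preserved. If the parent is an intersection node, use columns. □

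The next lemma is how the width enters the lower bound. Its proof uses a basis of maximum volume, a classical device that Rothvoß [19] has applied to extended formulations.

**Lemma 3** *Let $U,V$ be random variables with finitely many values, and suppose that the matrix $(\Pr[U=u,V=v])$ has rank at most $W$. Then for every set $E$ of pairs,*
$$\Pr[(U,V)\in E]\le W\cdot\max_v\Pr[(U,v)\in E].$$

**Proof:** For each $u$ of positive probability, let $\pi_u$ be the distribution of $V$ given $U=u$. Among these vectors choose a basis $\pi_{u_1},\dots,\pi_{u_d}$ of their span that has maximum volume. Here $d\le W$. By Cramer's rule every $\pi_u$ is a combination of the basis with coefficients in $[-1,1]$. Hence $\pi_u\le\pi:=\sum_i\pi_{u_i}$, and $\sum_v\pi(v)=d$. Therefore
$$\Pr[(U,V)\in E]=\sum_{(u,v)\in E}\Pr[U=u]\,\pi_u(v)\le\sum_v\pi(v)\Pr[(U,v)\in E],$$
and the result follows. □

Finally we need a version of the density-restoring partition. For a vector $x$, write $x_F$ for its restriction to a set $F$ of coordinates.

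**Lemma 4** *(cf. Göös, Pitassi and Watson [12]) Let $\mu$ be a product distribution with full support on a finite product set. Let $\nu$ be a distribution with $\nu\le B\mu$, and let $\delta>0$. The support of $\nu$ can be partitioned into classes with distinct labels $(F,\sigma)$ such that:*

1. *In the class labelled $(F,\sigma)$ we have $x_F=\sigma$. Moreover, for every set $S$ of coordinates disjoint from $F$ and every $\tau$,*
$$\nu(x_S=\tau\mid\text{the class})\le e^{\delta|S|}\mu(x_S=\tau).$$
2. *For every $f$, the classes with $|F|>f$ have total probability at most $Be^{-\delta f}$.*

**Proof:** Let $R$ be the part of the support not yet assigned to a class. Choose a largest set $F$ for which some $\sigma$ satisfies
$$\nu(x_F=\sigma\mid R)\ge e^{\delta|F|}\mu(x_F=\sigma).$$
The empty set qualifies. Make $\{x\in R:x_F=\sigma\}$ a class and repeat. No label can recur, and the maximality of $F$ gives 1.

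The displayed inequality and $\nu\le B\mu$ imply $\nu(R)\le Be^{-\delta|F|}$. Applying this at the first step with $|F|>f$ gives 2. □

## 3 Three bounds

We first bound the width needed to reduce the depth of an arbitrary formulation. We then construct our polytopes and bound the size of their formulations from above and from below.

### 3.1 Trading Depth for Width

The argument here is a form of the usual balancing of tree decompositions; see Bodlaender [5]. The useful point is that a product of cones can be formed by either operation.

**Theorem 5** *Let $K$ have a nested formulation of size $s$, width $w$ and any depth. For every $r\ge1$ and either type, $K$ has a nested formulation of that type with depth $r$, size at most $4s$ and width at most $12(w+1)\lceil(4s)^{1/r}\rceil$.*

**Proof:** Pass to cones by Lemma 1. Break each sum or intersection into binary ones, and replace each leaf $\mathbb R^2_+$ by a node with two leaves $\mathbb R_+$. Place the vector of each node on the edge to its parent, giving the root a pendant edge. Each leaf now requires its scalar to be nonnegative. Each inner node requires the vectors on its incident edges to lie in a linear subspace. Nodes with one child can be removed by composing these linear relations.

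We obtain a binary tree with fewer than $4s$ nodes, whose edges carry vectors of dimension at most $w+1$. The polyhedron $K$ is linked to the cone of feasible values on the pendant edge.

For a connected set $S$ of nodes, a *boundary edge* is an edge with exactly one end in $S$. Let $C_S$ be the cone of values on the boundary edges that can be extended to satisfy the requirements of all nodes of $S$. Call $S$ a *cluster* if it is a single node or has at most two boundary edges. Put $g=\lceil(4s)^{1/r}\rceil$.

**Claim:** *For $j\ge1$, a cluster $S$ with at most $g^j$ nodes can be partitioned into clusters $S_i$ with at most $g^{j-1}$ nodes each, whose numbers of boundary edges sum to at most $12g$.*

This is clear for a single node. Otherwise, repeatedly mark a lowest node whose remaining subtree in $S$ has more than $g^{j-1}$ nodes, and discard that subtree. At most $g-1$ nodes are marked. Also mark the at most two nodes of $S$ incident with its boundary edges. Finally mark the nodes of degree three in the smallest subtree containing the marks. There are at most $g-1$ of these, so at most $2g$ nodes are marked in all.

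Take as parts the individual marked nodes and the components of the unmarked nodes of $S$. Each part has at most $g^{j-1}$ nodes. Every boundary edge of a part meets a marked node, so there are at most $6g$ such edges, and each is counted at most twice. A component with three or more boundary edges would contain a node marked in the last step, which is impossible. This proves the claim.

The cone $C_S$ is linked to $\prod_iC_{S_i}$: equate the two copies of each shared edge and project. The product lies in dimension at most $12g(w+1)$. It is the intersection of the cylinders over its factors. Since the factors are cones, it is also the convex hull of their union when each is placed in its own coordinate subspace.

For a single node, $C_S$ is $\mathbb R_+$ or a subspace, and so has depth 0. By induction on $j$, the cone of a cluster $S$ with at most $g^j$ nodes has a formulation of either type with depth $j$, size $|S|$ and width at most $12g(w+1)$. Apply this to the whole tree with $j=r$. □

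For $r=1$ this gives an ordinary extended formulation with $O(s)$ inequalities and $O(sw)$ additional variables. For $r=\lceil\log_24s\rceil$ the width grows only by a constant factor.

### 3.2 A Pointer Chasing Polytope

Fix $h\ge1$, $\rho\ge1$ and $0<\varepsilon\le1/2$, and define the constants
$$\alpha=\min\Big\{\frac\varepsilon4,\frac1{2\rho}\Big\},\qquad\Delta=\lceil2/\alpha^2\rceil,\qquad\kappa=\Delta+\Delta^2+\dots+\Delta^h,\qquad q=\lceil3\kappa/\varepsilon\rceil.$$
Let $k$ be a large integer, and put $[k]=\{1,\dots,k\}$ and $m=k^q$. Asymptotic notation refers to $k\to\infty$.

We will follow $q$ pointers simultaneously, each depending on a few pointers of the previous step. Having few dependencies keeps the dimension small. The following standard property ensures that guessing only some of the pointers is of little use.

**Lemma 6** *There are nonempty sets $\Gamma(1),\dots,\Gamma(q)\subseteq[q]$, each of size at most $\Delta$, such that every $G\subseteq[q]$ with $|G|\ge\alpha q$ meets at least $(1-\alpha)q$ of them.*

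**Proof:** Form each set from $\Delta$ independent uniform samples. For fixed $G,C\subseteq[q]$ of size at least $\alpha q$, the probability that $\Gamma(c)$ misses $G$ for all $c\in C$ is at most $e^{-\alpha^2\Delta q}\le e^{-2q}$. There are at most $4^q<e^{2q}$ such pairs. □

We define *cells*, arranged in layers $0,\dots,h$. Layer 0 has a cell $(0,c)$ for each $c\in[q]$. Layer $t\ge1$ has a cell $(t,c,u)$ for each $c\in[q]$ and each *address* $u\in[k]^{\Gamma(c)}$. A *filling* puts an element of $[k]$ in each cell of layers $0,\dots,h-1$ and a bit in each cell of layer $h$. It determines vectors $p^0,\dots,p^h$ by
$$p^0_c=\text{content of }(0,c),\qquad p^t_c=\text{content of }\big(t,c,p^{t-1}_{\Gamma(c)}\big).$$
We say that these cells are *read*. Let $z=p^h\in\{0,1\}^q$, and let $|z|$ be its number of ones.

We split a filling into two parts $X$ and $Y$, which will index points and inequalities respectively. To obtain a polytope of type $\cup$, let $X$ fill the even layers and $Y$ the odd layers. For type $\cap$, do the opposite.

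For $c\in[q]$ put $D_h(c)=\{c\}$ and $D_{t-1}(c)=\bigcup_{c'\in D_t(c)}\Gamma(c')$. A *guess for $c$* is an array $\omega=(\omega^t_{c'})$, indexed by $0\le t\le h$ and $c'\in D_t(c)$, with entries in $[k]$ for $t<h$ and with $\omega^h_c=1$. It prescribes the content $\omega^0_{c'}$ for the cell $(0,c')$, and the content $\omega^t_{c'}$ for the cell $(t,c',\omega^{t-1}_{\Gamma(c')})$ when $t\ge1$.

Let $\Omega$ be the set of all guesses for all $c$. Define $a(X)\in\{0,1\}^\Omega$ by setting $a(X)_\omega=1$ exactly when $X$ obeys all prescriptions of $\omega$ in the layers that $X$ fills. Define $b(Y)$ in the same way.

By induction on $t$, a filling obeys all prescriptions of a guess for $c$ if and only if the guess agrees with $p^0,\dots,p^h$. There is one such guess if $z_c=1$, and none otherwise. Hence $a(X)^Tb(Y)=|z|$.

We work in $\mathbb R^{\Omega\times\Omega}$, of dimension $n=|\Omega|^2$. Since $k\le|\Omega|\le qk^\kappa$, for large $k$ we have
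$$k^2\le n\le k^{3\kappa}\le m^\varepsilon.\tag{1}$$
As in [11], for $b\in\{0,1\}^\Omega$ let
$$g_b(x)=2\sum_\omega b_\omega x_{\omega\omega}-\sum_{\omega,\omega'}b_\omega b_{\omega'}x_{\omega\omega'}.$$
Write $x^X=a(X)a(X)^T$ and $g_Y=g_{b(Y)}$.

**Remark 7** *For all $0/1$ vectors $a,b$ we have $g_b(aa^T)=1-(a^Tb-1)^2\le1$. In particular $g_Y(x^X)=1-(|z|-1)^2$.*

**Proposition 8** *For large $k$ there is a polytope $P\subseteq[0,1]^n$ that contains the origin and all points $x^X$, and satisfies all inequalities $g_Y(x)\le1$. It has a nested formulation of the chosen type, of depth $h$ and size at most $2m^h$, in the original space and with coefficients $0,\pm1$.*

**Proof:** A *prefix* of length $t\le h$ is a sequence $p=(p^0,\dots,p^{t-1})$ of vectors in $[k]^q$. It specifies which cells are read in layers $0,\dots,t-1$ and what they contain. Call $X$ or $Y$ *consistent* with $p$ if it has these contents in its own layers. We construct polyhedra $P_p$ such that
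$$x^X\in P_p\ \text{ for all consistent }X,\qquad g_Y\le1\text{ on }P_p\ \text{ for all consistent }Y.\tag{2}$$

First let $p$ have length $h$. Let $T$ be the set of the $q$ guesses that agree with $p$, and let $\mathbf 1_T$ be its incidence vector. Every other guess has a first layer in which it disagrees with $p$. In that layer it prescribes a wrong content for a cell that is read. Let $Z$ be the set of guesses for which this layer is filled by $X$. For consistent $X$ and $Y$, the vector $a(X)$ vanishes on $Z$ and the vector $b(Y)$ vanishes outside $T\cup Z$.

Let $L$ be the space of matrices whose rows and columns indexed by $Z$ are zero. For consistent $Y$ and $x\in L$, the value $g_Y(x)$ depends only on the entries of $x$ in $T\times T$. There are two cases.

- If $X$ fills layer $h$, then $b(Y)=1$ on $T$. Take $P_p=\{x\in L:g_{\mathbf 1_T}(x)\le1\}$.
- If $Y$ fills layer $h$, then $a(X)=1$ on $T$. Take $P_p=\{x\in L:x=1\text{ on }T\times T\}$.

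In both cases $P_p$ has depth 0, and (2) follows from Remark 7.

Now let $p$ have length $t<h$, and let $p'$ range over its $m$ extensions by one vector. Put
$$P_p=\overline{\mathrm{conv}}\Big(\{0\}\cup\bigcup_{p'}P_{p'}\Big)\ \text{ if $X$ fills layer $t$},\qquad P_p=[0,1]^n\cap\bigcap_{p'}P_{p'}\ \text{ otherwise}.$$
In the first case, each $X$ consistent with $p$ is consistent with some $p'$, and each $Y$ consistent with $p$ is consistent with every $p'$. In the second case the roles are exchanged. So (2) is preserved.

Let $P$ be the polyhedron of the empty prefix. It contains the origin, because all union nodes do, as do all leaves whose parent is an intersection node. If some level of intersections is present, then $P\subseteq[0,1]^n$. Otherwise $h=1$ and $Z=\Omega\setminus T$, so each leaf is a $0/1$ point, and again $P\subseteq[0,1]^n$.

There are at most $2m^{h-1}$ prefixes of length less than $h$. Each contributes at most $2n$ further leaves, for the origin or the bounds, and we pad these to depth $h$. The size is at most $m^h+4nm^{h-1}\le2m^h$. □

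### 3.3 The Cost of the Opposite Order

**Theorem 9** *Let $k$ be sufficiently large. Let $K$ be a polyhedron that contains all points $x^X$ and satisfies all inequalities $g_Y(x)\le\rho$. Every nested formulation of $K$ of depth $h$, whose type is opposite to the one chosen in Section 3.2, has width greater than $m^{1-\varepsilon}$ or size greater than $\exp(k^{\alpha/(h+1)})$.*

**Proof:** Put $f_t=k^{(t+1)\alpha/(h+1)}$ for $0\le t\le h$, so that $f_h=k^\alpha$. Suppose that there is such a formulation with $w\le m^{1-\varepsilon}$ and $s\le e^{f_0}$. Apply Lemma 2 to the slack matrix
$$M(X,Y)=\rho-1+(|z|-1)^2.$$

For every integer $t\ge0$, let $I_t$ denote whichever of $X,Y$ fills the layers of the parity of $t$. By the assumption on the type, a node at distance $t<h$ from the root is an intersection node if $I_t=X$, and a union node if $I_t=Y$. So part 3 of Lemma 2 reads as follows.

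$(*)$ *For a node at distance $t<h$ from the root, the functions of $I_t$ obtained from its children's matrices by fixing $I_{t+1}$ span a space of dimension at most $w+1$.*

Let $\mu$ fill the cells independently, uniformly from $[k]$ in layers $0,\dots,h-1$, and with bits equal to 1 with probability $1/(q+1)$ in layer $h$. Under $\mu$ the coordinates of $z$ are independent bits with this same distribution. Hence
$$\mu(z=0)=\mu(|z|=1)=\pi_0:=\Big(\frac q{q+1}\Big)^q\ge\frac1e.$$
The mean of $M$ under $\mu$ is $\overline M=\rho-1+(q^2+1)/(q+1)^2$, so $1/2\le\overline M\le\rho$.

From now on $\Pr$ refers to the experiment that selects $X$, $Y$ and a leaf $\ell$ with probability
$$\mu(X)\,\mu(Y)\,M_\ell(X,Y)/\overline M.$$
Let $v_0,\dots,v_h=\ell$ be the path from the root to the leaf. By part 1 of Lemma 2, the probability of selecting $X,Y$ and passing through a node $v$ is given by the same formula with $M_v$. In particular, the distribution of each of $X,Y$ is at most $B_0\mu$, where $B_0=2(\rho+q^2)$.

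Since $M=\rho$ when $z=0$ and $M=\rho-1$ when $|z|=1$,
$$(1-\alpha)\Pr[z=0]-\Pr[|z|=1]=\frac{\pi_0(1-\alpha\rho)}{\overline M}\ge\frac1{2e\rho}.\tag{3}$$
We will show that the left side is at most $1/(6\rho)+o(1)$, which is a contradiction for large $k$.

Define $\delta>0$ by $e^{\delta q}=1+1/(12\rho)$. We reveal information in stages, recorded in random variables $H_0,\dots,H_h$. Put $H_0=v_0$ and $F_0=\emptyset$. For $1\le t\le h$ let
$$G_t=(H_{t-1},\,p^{t-2},\,v_t),$$
where $p^{t-2}$ is omitted if $t=1$. For each value of $G_t$, apply Lemma 4 to the conditional distribution of $I_t$, with the cells as coordinates. Let $(F_t,\sigma_t)$ be the label of the class that contains $I_t$, and put
$$H_t=(G_t,F_t,\sigma_t).$$
Thus, given $H_t$ with $t\ge1$, the cells of $F_t$ have known contents. The joint distribution of any $q$ or fewer other cells of $I_t$ is at most $e^{\delta q}$ times their distribution under $\mu$. For $t=0$ the same holds with $B_0$ in place of $e^{\delta q}$.

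**Claim 1:** *For $t<h$, given any value of $H_t$, the matrix of the joint distribution of $I_t$ and $H_{t+1}$ has rank at most $w+1$. Given any value of $H_h$, the variables $X$ and $Y$ are independent.*

For $t\ge1$, the value of $H_t$ determines which cells are read in layer $t-1$. Given $H_t$, the vector $p^{t-1}$ is therefore a function of $I_{t-1}=I_{t+1}$. So for every $t<h$, passing from $H_t$ to $H_{t+1}$ adds the choice of a child of $v_t$ and a condition on $I_{t+1}$ alone.

By induction, each value of $H_t$ corresponds, up to an event of probability zero, to an event
$$\{v_t=v,\ I_t\in A,\ I_{t+1}\in B\}.$$
The values of $H_{t+1}$ that extend it correspond to events $\{v_{t+1}=u,\ I_t\in A,\ I_{t+1}\in B'\}$ with the same set $A$. Writing the argument $I_t$ of $M_u$ first, the probability of such an event together with $I_t=x$ is
$$\frac{\mu(x)\mathbf 1_A(x)}{\overline M}\sum_{y\in B'}\mu(y)M_u(x,y).$$
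By $(*)$ these functions of $x$ span a space of dimension at most $w+1$. For $t=h$ the matrix $M_v$ has rank one, so the conditional distribution on $A\times B$ is a product. This proves the claim.

**Claim 2:** *With probability $1-o(1)$, $|F_t|\le f_t$ for all $t$.*

Fix $t\ge1$, and consider the values of $G_t$ in which $|F_i|\le f_i$ for all $i<t$. There are at most $2s$ choices for the path to $v_t$ and at most $m^h$ for the pointers. The number of cells is polynomial in $k$, so each earlier label has $\exp(O(f_{t-1}\log k))$ possibilities. The number of values under consideration is therefore at most some $N=\exp(O(f_{t-1}\log k))$.

Those of probability less than $1/(kN)$ have total probability at most $1/k$. Given any of the others, the distribution of $I_t$ is at most $kNB_0\mu$. By Lemma 4 the conditional probability that $|F_t|>f_t$ is then at most $kNB_0e^{-\delta f_t}$. This is $o(1)$, because $f_t/f_{t-1}$ is a fixed positive power of $k$. Summing over $t$ proves the claim.

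Let $\Lambda_t$ be the set of $c\in[q]$ for which the cell read to obtain $p^t_c$ is not in $F_t$. Then $\Lambda_0=[q]$.

**Claim 3:** *With probability $1-o(1)$, $|\Lambda_h|\ge(1-\alpha)q$.*

Fix $t<h$ and condition on a value of $H_t$. A value $\eta$ of $H_{t+1}$ determines the cells read in layer $t$, the set $\Lambda_t$ and the set $F_{t+1}$. Let $R(\eta)\subseteq[k]$ be the set of numbers that occur in the address of some cell of $F_{t+1}$. Then $|R(\eta)|\le\Delta|F_{t+1}|$.

Let $E_t$ consist of the pairs $(x,\eta)$, with $x$ a value of $I_t$, that satisfy two conditions:

- $\eta$ has $|F_{t+1}|\le k^\alpha$.
- Among the cells of layer $t$ that $\eta$ specifies as read for the indices in $\Lambda_t$, at least $(1-2\alpha)q$ are filled by $x$ with elements of $R(\eta)$.

For a fixed $\eta$ these are fixed, distinct cells outside $F_t$. A union bound over the subsets of $\Lambda_t$ gives
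$$\Pr[(I_t,\eta)\in E_t\mid H_t]\le\max\{B_0,e^{\delta q}\}\,2^q\,(\Delta k^{\alpha-1})^{(1-2\alpha)q}=O(m^{-1+3\alpha}).$$
Now $w\le m^{1-4\alpha}$, so Claim 1 and Lemma 3 give
$$\Pr[(I_t,H_{t+1})\in E_t\mid H_t]\le(w+1)\cdot O(m^{-1+3\alpha})=O(m^{-\alpha}),$$
uniformly in the value of $H_t$.

Together with Claim 2, this shows that with probability $1-o(1)$ we have both $|F_{t+1}|\le k^\alpha$ and $(I_t,H_{t+1})\notin E_t$ for every $t<h$. Suppose that this happens and that $|\Lambda_t|\ge(1-\alpha)q$. Then the set $G=\{c:p^t_c\notin R(H_{t+1})\}$ has at least $\alpha q$ elements. If $\Gamma(c)$ meets $G$, the address $p^t_{\Gamma(c)}$ contains a number outside $R(H_{t+1})$, and so $c\in\Lambda_{t+1}$. By Lemma 6, $|\Lambda_{t+1}|\ge(1-\alpha)q$. The claim follows by induction on $t$.

To finish, condition on both $H_h$ and $I_{h-1}$. These determine $p^{h-1}$, and hence the cells read in layer $h$, the set $\Lambda_h$ and the bits $z_c$ for $c\notin\Lambda_h$. By Claim 1, conditioning on $I_{h-1}$ does not change the distribution of $I_h$ given $H_h$. So the joint distribution of the bits $z_c$, $c\in\Lambda_h$, is at most $1+1/(12\rho)$ times that of independent bits with mean $1/(q+1)$. The probability of any event therefore differs by at most $1/(12\rho)$ between these two distributions.

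Suppose that $|\Lambda_h|\ge(1-\alpha)q$. If some bit outside $\Lambda_h$ equals 1, then $z=0$ is impossible. Otherwise, for independent bits, the probability of $|z|=1$ is $|\Lambda_h|/q\ge1-\alpha$ times the probability of $z=0$. In both cases the conditional value of the left side of (3) is at most $2/(12\rho)$.

Averaging and using Claim 3, the left side of (3) is at most $1/(6\rho)+o(1)$. Since $2e<6$, this is the required contradiction. □

We can now state the hierarchy.

**Theorem 10** *Fix an integer $h\ge1$, numbers $\rho\ge1$ and $0<\varepsilon\le1/2$, and a type. There is $\beta>0$ such that, for infinitely many $n$, there are a polytope $P\subseteq[0,1]^n$ containing the origin and an integer $m$ with $n^{1/\varepsilon}\le m\le n^{O(1)}$ that satisfy the following:*

1. *$P$ has a nested formulation of the given type, of depth $h$ and size at most $2m^h$, in the original space and with coefficients $0,\pm1$.*
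2. *Let $K$ be a polyhedron with $P\subseteq K\subseteq\rho P$. Every nested formulation of $K$ of depth less than $h$, or of depth $h$ and the other type, has width greater than $m^{1-\varepsilon}$ or size greater than $\exp(n^\beta)$.*

**Proof:** Take $P$ from Proposition 8. By (1) we have $n^{1/\varepsilon}\le m\le n^{q/2}$. Any $K$ as in 2. satisfies the hypotheses of Theorem 9, and a formulation of smaller depth can be padded to depth $h$ and the other type. By (1) we may take $\beta=\alpha/(3\kappa(h+1))$. □

Given $c\ge1$, the choice $\varepsilon=1/(c+1)$ gives $m^{1-\varepsilon}\ge n^c$, which is the form stated in the abstract. For example, take $h=2$ and type $\cap$. We obtain a polynomial size intersection of convex hulls for which the method of [8], applied to pieces with at most $n^c$ variables each, requires total size $\exp(n^{\Omega(1)})$, even to come within a factor $\rho$.

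Combining the two types gives the converse of Theorem 5.

**Proposition 11** *Fix $r\ge1$, $\rho\ge1$ and $0<\varepsilon\le1/2$, and let $n,m,\beta$ be as in Theorem 10 with $h=r$. There is a polytope $P\subseteq[0,1]^{2n}$ containing the origin that has a nested formulation of depth $r+1$, size at most $4m^r$ and width $2n\le2m^\varepsilon$, and has the following property. If $P\subseteq K\subseteq\rho P$, every nested formulation of $K$ of depth at most $r$, of either type, has width greater than $m^{1-\varepsilon}$ or size greater than $\exp(n^\beta)$.*

*Consequently, for no constants $C$ and $\theta>0$ can the width in Theorem 5 be improved to $O(w^Cs^{1/r-\theta})$, even if the size may grow polynomially.*

**Proof:** The parameters $n,m,\beta$ do not depend on the type. Let $P=P'\times P''$, where $P'$ and $P''$ are the polytopes of Theorem 10 of types $\cup$ and $\cap$. Then $P$ is the intersection of the cylinder over $P'$ with the cylinders over the children of the root of $P''$. After padding, this is a formulation with the stated depth, size and width.

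A formulation of $K$ gives formulations of its two projections with the same depth, type, size and width. These projections lie between $P'$ and $\rho P'$, and between $P''$ and $\rho P''$, respectively. Part 2 of Theorem 10 applies to at least one of them.

For the last statement we may assume $\theta\le1/r$ and $C\ge0$. The improved width would be $O(m^{C\varepsilon+1-r\theta})$. If $(C+1)\varepsilon<r\theta$, this is less than $m^{1-\varepsilon}$ for large $m$, while the size would be polynomial in $n$. This contradicts the first statement. □
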